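# Thermodynamic Threshold for Instability and Oscillation of an Electrical Membrane with Detailed-Balanced Ion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from equilibrium a Hodgkin-Huxley (HH) membrane must be driven before its rest state can lose stability. The setting is the deterministic, large-area form of the theory of Qian, Zhang and Qian, with constant capacitance, ohmic pores, gating currents, and channels that obey detailed balance at every voltage. If each channel has at most $n$ states and gating charge at most $z$, the least spread of reversal potentials that permits instability is
$$\Delta=\frac{2\pi k_BT}{z\,(\sqrt n+O(1))}.$$
If one bounds the free-energy cost of the open state by $Dk_BT$ instead, $\sqrt n$ is replaced by $\sqrt{D/2}$. Both laws are attained by membranes with small stable limit cycles. For rates whose logarithmic voltage derivative is at most $z/k_BT$ in modulus, we also prove a nonlinear bound: no oscillation can persist between the reversal potentials when $z\Delta/k_BT\le c/\sqrt{n\ln n}$, with $c$ universal. The main tool is a sharp inequality for the resolvent of a reversible Markov chain at imaginary frequency.

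## Introduction

The electrical activity of an HH membrane [1] is paid for by the difference between the reversal potentials of its ions. Qian, Zhang and Qian [2] gave this idea a statistical-thermodynamic form. They derived the detailed-balance relation that ties channel kinetics to membrane charge, and showed that unequal reversal potentials produce a nonequilibrium steady state. A steady state that dissipates, however, may be perfectly quiescent. Any fixed membrane has a stable rest state when its reversal potentials are close enough. How large a difference does *thermodynamics* demand, when the channels may be designed at will?

For static response the answer follows from a classical fact: the total gating charge bounds the logarithmic slope of an open probability [3]. Static sensitivity and symmetry breaking in driven networks obey related bounds [4]. For oscillations, the known thermodynamic bounds concern the coherence or the spectral peak of a Markov network [5]. Their limits on coherence weaken as the number of molecules grows, so they do not locate a macroscopic onset. Onsets have been computed for particular thermodynamically consistent oscillators [6], and there is an energy-based theory of the stimulus needed to excite a given membrane [7]. We know of no earlier threshold that holds over all kinetic schemes.

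The first part of this paper finds the threshold for loss of stability, with its exact leading constant, and constructs oscillators that attain it. The threshold tends to zero as the channels grow in complexity, even at fixed gating charge. The second part treats the nonlinear equations and finds the threshold for sustained activity up to a factor of order $\sqrt{\ln n}$, under a bound on the voltage sensitivity of the rates.

## Membrane dynamics and its thermodynamic threshold

The membrane contains finitely many channel species. Each has at most $n$ conformations, $n\ge2$, joined in a connected graph. Conformation $x$ has energy $\mu_x$ and gating charge $z_x\in[0,z]$. Its probability within its species is $p_x$, and $N_x$ is the density of that species.

There are finitely many conduction pathways $r$, and at least one. Each has a reversal potential $E_r\in[E_-,E_+]$ and conductances $g^r_x\ge0$, not all zero, supported on one species. A leak is a species with one state. The equations are
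$$\frac{d}{dt}\Big[CV+\sum_xN_xz_xp_x\Big]=-\sum_{r,x}N_xg_x^rp_x(V-E_r),\qquad
\dot p_y=\sum_x\big[p_x\lambda_{xy}(V)-p_y\lambda_{yx}(V)\big].\tag{1}$$
The rates are smooth and positive on the edges of each graph, and zero elsewhere. With $\beta=1/k_BT$, they satisfy
$$\frac{\lambda_{xy}(V)}{\lambda_{yx}(V)}=\exp\{-\beta[\mu_y-\mu_x-(z_y-z_x)V]\}.\tag{2}$$
This is the linkage relation of [2] for a large membrane with state-independent capacitance. The dimensionless driving force is
$$\theta=\beta z\Delta,\qquad \Delta=E_+-E_-.$$

A rest state $(V^*,P)$ exists because the steady current changes sign on $[E_-,E_+]$. At rest, put
$$\bar g_r=\sum_xN_xg^r_xP_x,\qquad \bar g=\sum_r\bar g_r,\qquad \nu^r_x=\frac{N_xg_x^rP_x}{\bar g_r},\qquad D=\max_r\sum_x\nu^r_x\ln\frac{\nu_x^r}{P_x}.$$
For a pathway with a single open conductance level, the last sum is $-\ln P_{\rm open}$. Since $V^*$ is the $\bar g_r$-weighted mean of the $E_r$, the entropy production by Joule heating obeys
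$$e_p=\beta\sum_r\bar g_r(V^*-E_r)^2\le\beta\bar g\Delta^2/4.\tag{3}$$

**Theorem 1.** *Let $M=\min\{\sqrt n,\sqrt{D/2}+2\}$. A rest state of (1)–(2) is exponentially stable if*
$$\theta<\frac{2\pi}{M+4},\qquad\text{or more generally if}\qquad e_p<\frac{\pi^2\bar g}{\beta z^2(M+4)^2}.$$

The next two theorems refer to the sensitivity bound
$$\big|\partial_V\ln\lambda_{xy}\big|\le\beta z.\tag{4}$$

**Theorem 2.** *Let $0<\theta<2$ and $\sqrt n\ge2\pi/\theta+4$. There is a membrane with the two reversal potentials $E_\pm$, obeying (2) and (4), whose rest state is unique and unstable, and which has an exponentially stable limit cycle with $E_-<V<E_+$. If the number of states is unrestricted, such a membrane exists with $D\le2(2\pi/\theta+5)^2$.*

**Theorem 3.** *There is a universal $c>0$ with the following property. Suppose that (4) holds on an interval $J\supseteq[E_-,E_+]$ of length $W$, and that*
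$$\beta zW\le c/\sqrt{n\ln n}.$$
*Then the rest state of (1)–(2) is unique, and every solution with $V(t)\in J$ for all large $t$ converges to it.*

We add four comments.

(*i*) Let $\theta_n$ be the infimum of the driving forces at which some membrane with at most $n$ states per channel has an unstable rest state. Define $\theta(D)$ likewise under a bound on $D$. For $n\ge52$ and $D\ge133$, Theorems 1 and 2 give
$$\big|2\pi/\theta_n-\sqrt n\big|\le4,\qquad \big|2\pi/\theta(D)-\sqrt{D/2}\big|\le6 .$$

(*ii*) The thresholds do not depend on the number of species, the kinetic graphs or the time scales of gating.

(*iii*) Eyring rates satisfy (4) when the transition states carry charges in $[0,z]$.

(*iv*) Let $Z$ be $z$ times the total channel density. Theorem 3 applies to *all* solutions if the interior of $J$ contains $[E_--Z/C,\,E_++Z/C]$. To see this, let $Q$ be the bracket on the left of (1), so that $CV\le Q\le CV+Z$. Outside $[CE_-,CE_++Z]$, $Q$ moves toward this interval, so $V$ is bounded. Every $p_x$, and hence the total conductance, is then bounded below for $t\ge1$. The distance from $Q$ to the interval therefore tends to zero. If gating currents are neglected, as in the HH equation of [2], the proofs hold with $Z=0$.

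## A resolvent inequality for detailed-balanced channels

Fix one species and let $L$ be its generator at $V^*$. Put $\mathsf P=\operatorname{diag}(P_x)$. By detailed balance, $A=-\mathsf PL$ is the Laplacian of a network with conductances $c_{xy}=P_xL_{xy}$. Define
$$G(s)=(s\mathsf P+A)^{-1},\qquad K(s)=s(s-L)^{-1},\qquad\text{so that } K_{xy}=sG_{xy}P_y .$$
The matrix $G$ is symmetric and the rows of $K$ sum to one.

In circuit terms, $P_y$ is a grounded capacitor, and $K_{xy}$ is the current through it when a unit current enters at $x$. Passive RC networks can have gain above one [8]. The next lemma limits that gain. Its proof tests the network equation against a nonlinear function of the solution, as in the $L^p$ theory of symmetric Markov semigroups [9].

**Lemma 1.** *Let $\nu$ be a probability vector and $\omega\ne0$ be real. Put $k=\nu K(i\omega)$ and $\rho_y=|k_y|/P_y$.*

*(a) One has*
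$$\sum_{y,w}P_yP_w\min(\rho_y,\rho_w)^2\le1.\tag{5}$$
*In particular $\sum_y|k_y|^2\le1$ and $\|k\|_1\le\sqrt n$.*

*(b) $\|k\|_1\le\sqrt{D_\nu/2}+2$, where $D_\nu=\sum_y\nu_y\ln(\nu_y/P_y)$.*

*(c) In every direction, the support function of the convex set*
$$\mathcal X=\Big\{\sum_y(\nu_y-k_y)\xi_y:\ 0\le\xi_y\le1\Big\}\subset\mathbb C$$
*differs from $\|k\|_1/\pi$ by at most $9/8$.*

*Proof.* By scaling and conjugation take $\omega=1$. Let $\phi=G(i)\nu$, so $k_y=iP_y\phi_y$ and $|\phi_y|=\rho_y$. Write $u\cdot u'=\operatorname{Re}(\bar uu')$. Call $T:\mathbb C\to\mathbb C$ monotone if $(T(u)-T(u'))\cdot(u-u')\ge0$ for all $u,u'$. Summing over edges then gives $\sum_yT(\phi_y)\cdot(A\phi)_y\ge0$. Hence
$$\sum_yP_y\,T(\phi_y)\cdot(i\phi_y)\le\sum_y\nu_y\operatorname{Re}T(\phi_y).\tag{6}$$

Let $b(\ell)$ be real, continuous, piecewise smooth, and proportional to $e^\ell$ near $-\infty$. For $\eta>0$, set $T(0)=0$ and
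$$T(e^{\ell+i\alpha})=\big(a(\ell)+ib(\ell)\big)e^{i\alpha},\qquad a(\ell)=\Big[\eta+\tfrac12\int_{-\infty}^\ell(b'-b)^2\Big]^{1/2}.$$
In the polar frame, the derivative of $T$ has quadratic form
$$e^{-\ell}\big[a'X^2+(b'-b)XY+aY^2\big].$$
This is nonnegative because $4aa'=(b'-b)^2$. Integration along segments and continuity show that $T$ is monotone off the origin, and $T(u)\cdot u\ge0$ covers the origin. Also $a^2+b^2=\eta+\frac12\int_{-\infty}^\ell(b'+b)^2$. Put $\ell_y=\ln\rho_y$ and let $\eta\to0$ in (6):
$$\sum_y|k_y|\,b(\ell_y)\le\sum_y\nu_y\Big[\tfrac12\int_{-\infty}^{\ell_y}(b'+b)^2\Big]^{1/2}.\tag{7}$$
States with $\rho_y=0$ contribute nothing.

(a) Take $b(\ell)=\sum_w|k_w|e^{-|\ell-\ell_w|}$. The left side of (7) is the double sum $S$ in (5). Since $b-b''=2\sum_w|k_w|\delta_{\ell_w}$,
$$\tfrac12\int_{\mathbb R}(b'+b)^2=\tfrac12\int_{\mathbb R}(b'^2+b^2)=S .$$
Thus $S\le\sqrt S$. The diagonal terms of $S$ sum to $\sum|k_y|^2$.

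(b) Take $b=\min(e^\ell,1)$ and write $m=\|k\|_1$. The left side of (7) is at least $m-\frac14$. The bracket on the right is at most $1+\frac12\ln\max(\rho_y,1)$. Jensen's inequality gives
$$\sum_y\nu_y\ln\max(\rho_y,1)\le D_\nu+\ln\sum_yP_y\max(\rho_y,1)\le D_\nu+m .$$
Hence $(m-\frac14)^2\le1+(D_\nu+m)/2$, that is, $(m-\frac12)^2\le D_\nu/2+\frac{19}{16}$. This implies (b).

(c) Let $\Theta$ be the $\pi$-periodic $C^1$ function equal to $1-\cos\alpha-2\alpha/\pi$ on $[0,\pi]$. It satisfies
$$\Theta'=|\sin\alpha|-2/\pi,\qquad |\Theta|\le\tfrac14,\qquad|\Theta+\Theta''|\le1 .$$
By the last bound, the positively homogeneous functions $H_\pm(\rho e^{i\alpha})=\rho[1\pm\Theta(\alpha-\gamma)]$ are convex for every $\gamma$. Apply (6) to $T=\nabla H_\pm$, with $T(0)=0$. Here $T(u)\cdot(iu)=\partial_\alpha H_\pm$ and $\operatorname{Re}T\le H_\pm(1)\le\frac54$. Therefore
$$\Big|\sum_y|\operatorname{Re}(e^{-i\gamma}k_y)|-\frac2\pi\|k\|_1\Big|\le\frac54 .$$
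Because $\sum_y(\nu_y-k_y)=0$, the support function of $\mathcal X$ is $\frac12\sum_y|\operatorname{Re}(e^{-i\gamma}(\nu_y-k_y))|$. Removing $\nu$ changes it by at most $\frac12$. ∎

***Stability of the rest state.*** Write $V=V^*+v$ and linearize (1). By (2), the relative perturbation $u=\delta p/P$ of each species obeys $\dot u=L(u-\beta v\mathbf z)$, where $\mathbf z=(z_x)$. Eliminating $u$ gives the admittance
$$Y(s)=sC+Y_{\rm gate}(s)+\bar g+\beta z\sum_r\bar g_r(V^*-E_r)\chi_r(s),\qquad \chi_r=\nu^r(I-K(s))\,\mathbf z/z .\tag{8}$$
The gating term is $Y_{\rm gate}=\beta s\sum_xN_xP_xz_x[(I-K)\mathbf z]_x$. By the spectral theorem it is a nonnegative combination of functions $s/(s+\lambda)$ with $\lambda>0$. Its real part is therefore nonnegative for $\operatorname{Re}s\ge0$.

Each $L$ has negative spectrum on mean-zero vectors. By the Schur complement formula, the eigenvalues of the linearization in $\operatorname{Re}s\ge0$ are exactly the zeros of $Y$ there, with multiplicity.

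Since $9/8<4/\pi$, Lemma 1 gives $|\chi_r|\le(M+4)/\pi$ on the imaginary axis. The maximum principle extends this to $\operatorname{Re}s\ge0$. Cauchy–Schwarz and (3) then give
$$\operatorname{Re}Y(s)\ge\bar g-\frac{M+4}{\pi}\,z\sqrt{\beta\bar ge_p}\ \ge\ \bar g\Big[1-\frac{\theta(M+4)}{2\pi}\Big].$$
This proves Theorem 1. ∎

***The static threshold.*** The rows of $K(0)$ equal $P$, so $|\chi_r(0)|\le1$. This is the bound of [3]. The slope of the steady current at any rest state is thus $Y(0)\ge\bar g(1-\theta/2)$. *For $\theta<2$ the rest state is therefore unique.*

For channels built from independent two-state gates, as in [1], $\chi_r$ has the form $\sum_jd_j/(1+s\tau_j)$ with $\sum_j|d_j|\le1$. Such membranes are stable at rest for all $\theta<2$, however many gates they have.

## Limit cycles close to equilibrium

The extremal channel is a linear scheme that descends in free energy from its open state. Like an Erlang chain [10], it keeps time with relative precision $n^{-1/2}$. Charges placed along it can therefore respond in phase over about $\sqrt n$ radians of an oscillation.

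**Lemma 2.** *For every $\delta>0$ there is a birth-and-death chain on $\{1,\dots,n\}$ with $P_y\propto e^{\delta y}$ and*
$$\sum_y|K_{1y}(i)|\ge\sqrt{n\tanh(\delta/2)} .$$

*Proof.* Put $\rho_y=1/P_y$ and $\phi_n=\rho_n$. Working downward in $y$, define
$$j_y=i\sum_{w\ge y}P_w\phi_w,\qquad \phi_{y-1}=\phi_y+j_y/c_{y-1,y},$$
with $c_{y-1,y}>0$ chosen so that $|\phi_{y-1}|=\rho_{y-1}$. This is possible if $j_y\ne0$, since $\rho_{y-1}>\rho_y$. By induction,
$$\operatorname{Im}(j_y\bar\phi_y)=\operatorname{Im}(j_y\bar\phi_{y-1})=\sum_{w\ge y}P_w\rho_w^2 .$$
So $j_y\neq0$, and
$$|j_{y-1}|^2=|j_y|^2+P_{y-1}^2\rho_{y-1}^2+2P_{y-1}\sum_{w\ge y}P_w\rho_w^2 .$$
Summing gives $|j_1|^2=\sum_{y,w}e^{-\delta|y-w|}\le n\coth(\delta/2)$. By construction $(i\mathsf P+A)\phi=j_1\mathbf 1_{\{1\}}$. Hence $|K_{1y}(i)|=1/|j_1|$ for every $y$. ∎

These chains give equality in (5). We now prove Theorem 2.

***Choice of the chain.*** We need
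$$m:=\sum_y|K_{1y}(i)|>2\pi/\theta+9\pi/8 .\tag{9}$$
If $\sqrt n\ge2\pi/\theta+4$, take $\delta$ large.

For the second assertion, let $D_0=2(2\pi/\theta+5)^2$, $\delta=1/D_0$ and $n=\lfloor D_0(D_0-\ln D_0)\rfloor$. Then $-\ln P_1\le n\delta+\ln(1/\delta)\le D_0$. Moreover,
$$m^2\ge\frac{n\delta}2\Big(1-\frac{\delta^2}{12}\Big)\ge\frac{D_0-\ln D_0-1}{2}\ge\big(\sqrt{D_0/2}-1\big)^2 ,$$
so (9) holds again.

***An unstable rest state.*** Take $\nu$ concentrated on state 1. By (9) and Lemma 1(c), $\mathcal X$ contains a disc about zero of radius greater than $2/\theta$. Its support function varies continuously when $K(i)$ is replaced by $K(s)$. So for small $\eta>0$ and $s_0=i+\eta$, we can choose $\xi\in[0,1]^n$ such that $\chi(s)=\xi_1-\sum_yK_{1y}(s)\xi_y$ satisfies
$$\chi(s_0)=(2/\theta)(1+\eta s_0).$$

Set $V^*=(E_++E_-)/2$. Use two species with this generator at $V^*$, each conducting only in state 1 and each with resting conductance $\bar g/2$. The first has reversal potential $E_+$ and charges $z\xi_x$. The second has $E_-$ and charges $z(1-\xi_x)$. Give them the rates
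$$\lambda_{xy}(V)=L_{xy}\,e^{\beta(z_y-z_x)v/2}.\tag{10}$$
For the moment omit their gating currents. This is the limit $N\to0$ with $Ng$ fixed. Then
$$Y(s)=sC+F(s),\qquad F(s)=\bar g\,[1-\theta\chi(s)/2].\tag{11}$$
At $C=\eta\bar g$, $Y$ has the unstable zero $s_0$.

***A simple Hopf point.*** The real rational function $\operatorname{Re}F(i\omega)$ is positive at $0$ and at $\infty$. Add small equal leaks for the two ions. This adds a constant to $F$ and preserves $V^*$ and the instability. Choose the constant so that the positive zeros $\omega_j$ of $\operatorname{Re}F(i\omega)$ are simple.

Now $Y$ has an imaginary zero exactly when $C$ equals one of the numbers $C_j=-\operatorname{Im}F(i\omega_j)/\omega_j$. At that zero $\operatorname{Im}Y'\ne0$. The zero is thus simple, and it crosses the axis transversally as $C$ varies:
$$\operatorname{Re}\frac{ds}{dC}=\operatorname{Re}\frac{-i\omega_j}{Y'(i\omega_j)}\neq0.\tag{12}$$

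To separate the $C_j$, add a dilute, nonconducting two-state species with rates of the form (10). Its gating current adds $\epsilon s/(1+\tau s)$ to $F$, with $\tau>0$ at our disposal. Implicit differentiation at $\epsilon=0$ gives
$$\frac{dC_j}{d\epsilon}=\frac{a_j\tau-1}{1+\tau^2\omega_j^2}$$
for some real $a_j$. These functions of $\tau$ have different poles. For suitable $\tau$ and all small $\epsilon>0$, the $C_j$ are therefore distinct.

Zeros of $Y$ in $\operatorname{Re}s\ge0$ satisfy $|s|\le\sup|F|/C$. Since $F(0)>0$, there are none for large $C$. There is an unstable zero at $C=\eta\bar g$, so the largest $C_j$ is positive. At this capacitance one simple pair $\pm i\omega$ crosses the axis, and all other eigenvalues have negative real part.

***A stable cycle.*** We use the Hopf theorem in the following form [11]. At such a crossing, a negative first Lyapunov coefficient yields a small, exponentially stable cycle on the unstable side. Adding a cubic term to the vector field changes that coefficient by a positive multiple of the real part of its resonant coefficient on the critical mode.

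Multiply every rate by $e^{\psi(v)}$, where $\psi$ is smooth, $\psi=qv^2$ near zero, and $|\psi'|\le\beta z/2$. Both (2) and (4) still hold. After a change of time, this is the same as multiplying the ionic current by $e^{-\psi}$. To third order, it injects the current $qv^2I$, where $I$ is the linearized ionic current.

On the critical mode, $v=\zeta+\bar\zeta$ and $I=Y_{\rm ion}\zeta+\overline{Y_{\rm ion}\zeta}$, with $Y_{\rm ion}=-i\omega C+O(\epsilon)$. The transfer function from injected current to voltage is $1/Y$, so a current enters $\dot\zeta$ with the factor $1/Y'(i\omega)$. The coefficient of $\zeta^2\bar\zeta$ thus changes by
$$q\,\frac{2Y_{\rm ion}+\overline{Y_{\rm ion}}}{Y'(i\omega)}=q\,\frac{-i\omega C+O(\epsilon)}{Y'(i\omega)} .$$
By (12), for small $\epsilon$ the real part is a nonzero multiple of $q$. Choose $q$ to make the Lyapunov coefficient negative, and take $C$ slightly below the critical value.

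Finally, restore a small positive density for the two conducting species, keeping $Ng$ fixed. The rest state is unchanged, and its instability and the hyperbolic cycle persist. The rest state is unique because $\theta<2$. This proves Theorem 2. ∎

***Two small examples.*** With two states, $\xi=(1,0)$ and $P_1\to0$, Eq. (11) gives $Y(0)<0$ for any $\theta>2$. There are then at least three rest states. The threshold for multiple rest states is therefore exactly $\Delta=2k_BT/z$, for every $n$.

Four states suffice to destabilize a unique rest state below this value. Take a linear scheme with $\xi=(1,0,0,1)$, forward rates tending to $(\infty,1,1)$, and backward rates tending to zero. Then $\chi\to1-(1+s)^{-2}$. For $C=\bar g(1-\theta/2)$, the limiting zeros solve $(1+s)^3=-\theta/(2-\theta)$. Two of them are unstable when $16/9<\theta<2$.

## Nonlinear relaxation to the nonequilibrium steady state

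At finite amplitude the voltage modulates the barriers as well as the energies. A channel can then act as a ratchet, an effect absent from (8). To control it we need the currents in the edges of the network.

Fix one species and orient its edges. For $e=yw$, let $\nabla_e\phi=\phi_y-\phi_w$, let $R_e$ be the effective resistance between $y$ and $w$, and put
$$j^x_e(s)=c_e\big(G_{xy}(s)-G_{xw}(s)\big),\qquad \sigma_e=c_eR_e,\qquad\langle\phi\rangle_e=|\phi_y|+|\phi_w|+\frac1n .$$
Foster's theorem says that $\sum_e\sigma_e$ is the number of vertices minus one [12]. For a state $a$ and an edge $d=ab$, define the normalized potentials
$$\phi^a_x=G_{xa}/G_{aa},\qquad\phi^d_x=(G_{xa}-G_{xb})/R_d .$$
Thus $K_{xa}=K_{aa}\phi^a_x$ and $j^x_d=\sigma_d\phi^d_x$. Below, $\lesssim$ hides a universal constant.

**Lemma 3.** *For every state $x$ and all real $\omega,\omega'\neq0$:*

*(a) $|j^x_e(i\omega)|\le5\sigma_e$.*

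*(b) If $\phi$ is a normalized potential at $s=i\omega'$, then*
$$\sum_e|j_e^x(i\omega)|\,\frac{|\nabla_e\phi|^2}{\langle\phi\rangle_e}\le60\ln(1+5n).$$

*(c) $\sum_y|K_{yy}(i\omega)|\,|K_{xy}(i\omega)|\lesssim1$.*

*Proof.* We may take $\omega=1$.

(a) Fix a state $a$, with hitting time $\tau_a$. Let $\Gamma$ be the Green function of $A$ grounded at $a$. The strong Markov property gives
$$G_{yx}(i)=\Gamma^{(i)}_{yx}+\mathbb E_y[e^{-i\tau_a}]\,G_{ax}(i),$$
where the first term is the contribution before $\tau_a$, so $|\Gamma^{(i)}_{yx}|\le\Gamma_{yx}$. It also gives $G_{ya}(s)=\mathbb E_y[e^{-s\tau_a}]G_{aa}(s)$.

The function $G_{aa}(s)$ is a nonnegative combination of terms $1/(s+\lambda)$ with $\lambda\ge0$. Hence
$$|G_{ax}(i)|\le|G_{aa}(i)|\le\sqrt2\,G_{aa}(1).\tag{13}$$
Using $|1-e^{-it}|\le\frac52(1-e^{-t})$ for $t\ge0$, we obtain
$$|G_{xy}(i)-G_{xa}(i)|\le\Psi_y:=\Gamma_{yx}+4\,[G_{aa}(1)-G_{ya}(1)].\tag{14}$$
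Here $\Psi_a=0$ and $A\Psi=\vartheta-5\cdot\mathbf 1_{\{a\}}$, where $\vartheta=\mathbf 1_{\{x\}}+4K_{a\cdot}(1)$ is nonnegative with mass 5. Thus $\Psi=\Gamma\vartheta$. Since $\Gamma_{bw}\le\Gamma_{bb}=R_{ab}$, we have $\Psi_b\le5R_{ab}$. This proves (a).

(b) Let $\phi$ be $\phi^a$ or $\phi^{ab}$. By (13) and (a), $|\phi|\le5$. Let $H$ be the radial function on $\mathbb C$ with $H(0)=0$ and radial derivative $\ln(1+n|u|)$. Both eigenvalues of its Hessian are at least $1/(|u|+1/n)$. Therefore
$$-(AH(\phi))_y\ge\nabla H(\phi_y)\cdot(-A\phi)_y+\frac12\sum_{e\ni y}c_e\frac{|\nabla_e\phi|^2}{\langle\phi\rangle_e}.$$
For $y\ne a$ we have $(-A\phi)_y=i\omega'P_y\phi_y$, plus $1/R_{ab}$ at $y=b$ in the edge case. The term $i\omega'P_y\phi_y$ is orthogonal to $\nabla H(\phi_y)$.

Multiply by $\Psi_y$ and sum over $y$. The left side is at most $5H(\phi_a)\le25\ln(1+5n)$. The term at $b$ has modulus at most $5\ln(1+5n)$. Hence
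$$\sum_{e=yw}c_e(\Psi_y+\Psi_w)\frac{|\nabla_e\phi|^2}{\langle\phi\rangle_e}\le60\ln(1+5n).$$
By (14), $|j_e^x(i)|\le c_e(\Psi_y+\Psi_w)$, which gives (b).

(c) Put $\phi=G_{\cdot x}(i)$, $\rho=|\phi|$ and $\kappa_y=K_{yy}(1)\le1$. By (13) it suffices to bound $S=\sum_y\kappa_yP_y\rho_y$.

Regard edge $e$ as a segment of length $1/c_e$, and extend $\phi$ linearly along it. Integrals are taken over all segments. On each segment $\rho$ is convex and $k=\operatorname{Im}(\bar\phi\phi')$ is constant. If $k\ne0$, then $\rho''=k^2/\rho^3$. At a vertex $y\ne x$, the outward derivatives of $\rho$ sum to zero if $\phi_y\neq0$, by the network equation, and to a nonnegative number otherwise. At $x$ they sum to $-\cos\arg\phi_x$.

Integration by parts therefore gives a nonnegative measure $\mathfrak m$, with density at least $k^2/\rho^3$, such that
$$\int B'\rho'+\int B\,d\mathfrak m=B(x)\cos\arg\phi_x\tag{15}$$
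for every real Lipschitz $B$. Taking $B=1$ shows that $\mathfrak m$ has mass $\cos\arg\phi_x\in[0,1]$. Next multiply the network equation by $B\bar\phi$, with $B\ge0$, and take imaginary parts:
$$\sum_yP_y\rho_y^2B(y)\le\rho_xB(x)+\int|B'k|\le\rho_xB(x)+\Big(\int\rho^3B'^2\Big)^{1/2}.\tag{16}$$

Let $u_y=G_{\cdot y}(1)/G_{yy}(1)$, also extended linearly. These functions satisfy
$$0\le u_y\le u_y(y)=1,\qquad\int u_y'^2\le P_y/\kappa_y,\qquad\sum_y\kappa_yu_y\equiv1 .$$
For $\rho_y>0$ define
$$B_y=\frac{\kappa_y\rho_yu_y}{(\rho+\rho_y)^2},\qquad Q_y=\int\frac{\rho_y^2u_y^2\rho'^2}{(\rho+\rho_y)^3}.$$
Apply (15) to $\rho_y^2u_y^2/(\rho+\rho_y)^2$, and bound the cross term by $Q_y+\rho_y\int u_y'^2$. This gives
$$Q_y\le\rho_y\int u_y'^2+\int u_y^2\,d\mathfrak m .$$
Differentiating $B_y$, we get
$$\sum_y\int\rho^3B_y'^2\le\sum_y\kappa_y^2\Big(2\rho_y\int u_y'^2+8Q_y\Big)\le10S+8 .$$
Now use $B=\max_yB_y$ in (16). Since $B(y)\ge\kappa_y/(4\rho_y)$ and $\rho B\le\frac14$, we find $S\le1+4\sqrt{10S+8}$. Hence $S\le163$. ∎

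***Response to arbitrary signals.*** Let $\|\cdot\|$ be the $L^2$ norm in time. For signals $f_y$ on states and $F_e$ on edges, set
$$[f]=\max_y\|f_y\|,\qquad \mathcal N(F)^2=\sup_{x,\,\omega\ne0}\sum_e\Big(|j^x_e(i\omega)|+\frac{\sigma_e}n\Big)\|F_e\|^2 .$$
The next proof uses a weighted Cauchy–Schwarz step with a floor of $1/n$. The same device appears in the work of Schild, Rao and Srivastava on static electrical flows [13].

**Lemma 4.** *Define $U$ by its Fourier transform, $\hat U_x=\sum_yK_{xy}(i\omega)\hat f_y+\sum_dj^x_d(i\omega)\hat F_d$. Then*
$$[U]+\mathcal N(\nabla U)\le\Lambda_n\big([f]+\mathcal N(F)\big),\qquad 1\le\Lambda_n\lesssim\sqrt{n\ln n}.$$

*Proof.* We argue by duality. Suppose that functions $\Phi_y,\Phi_d$ of $\omega$ satisfy
$$\sum_y\|\Phi_y\|^2\le\Lambda,\qquad\sum_d\sigma_d^{-1}\|\Phi_d\|^2\|F_d\|^2\le\Lambda\,\mathcal N(F)^2 .\tag{17}$$
Cauchy–Schwarz and Foster's theorem then give
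$$\Big|\int\Big(\sum_y\Phi_y\hat f_y+\sum_d\Phi_d\hat F_d\Big)d\omega\Big|\le\sqrt{n\Lambda}\,\big([f]+\mathcal N(F)\big).$$

To bound $\|U_x\|$, pair $\hat U_x$ with a function $\psi$ of norm one. Then $\Phi_y=\psi K_{xy}$ and $\Phi_d=\psi j^x_d$. Lemmas 1(a) and 3(a) give (17) with $\Lambda=5$.

To bound the gradient, fix $x_0,\omega_0$ and let $m_e=|j_e^{x_0}(i\omega_0)|$. Pair $\nabla_e\hat U$ with $m_e\psi_e$, where $\sum_em_e\|\psi_e\|^2=1$. Now
$$\Phi_y=K_{yy}\sum_em_e\psi_e\nabla_e\phi^y,\qquad\Phi_d=\sigma_d\sum_em_e\psi_e\nabla_e\phi^d .$$
At each frequency, Lemma 3(b) gives, for every normalized potential,
$$\Big|\sum_em_e\psi_e\nabla_e\phi\Big|^2\lesssim\ln n\sum_em_e|\psi_e|^2\langle\phi\rangle_e .$$
For every $e$ and every frequency we also have
$$\sum_y|K_{yy}|^2\langle\phi^y\rangle_e\lesssim1,\qquad\sum_d\sigma_d\langle\phi^d\rangle_e\|F_d\|^2\le2\,\mathcal N(F)^2 .$$
The first bound follows from Lemma 3(c) and $|K_{yy}|\le1$, and the second from the definition of $\mathcal N$. Integrating over frequency gives (17) with $\Lambda\lesssim\ln n$. The remaining part of $\mathcal N(\nabla U)^2$ is $\sum_e(\sigma_e/n)\|\nabla_eU\|^2\le4[U]^2$. ∎

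***Proof of Theorem 3.*** We use a small-gain argument [14]. Put $\varepsilon=\beta zW$, and choose $c$ so that $\varepsilon\Lambda_n\le1/20$. Then $\theta<2$, so the rest state is unique. Shift time so that $V\in J$ and $p>0$ for $t\ge0$. In particular $|v|\le W$ and $|V-E_r|\le W$.

For each species, write
$$p_x=P_xh_x=P_xe^{\beta z_xv}(1+U_x),\qquad f_x=h_x-1-U_x=(e^{\beta z_xv}-1)(1+U_x).$$
By (2), $P_xe^{\beta z_xv}\lambda_{xy}(V)$ is symmetric in $x$ and $y$. Call it $c_e(1+\gamma_e)$. By (4), $|\gamma_e|\le e^{2\varepsilon}-1\le3\varepsilon$. With $F_e=\gamma_e\nabla_eU$, the master equation is exactly
$$\mathsf P\,\partial_t(U+f)+AU=-\nabla^{\mathsf T}(c_eF_e)_e .$$
So $-U$ is the output of the filter in Lemma 4, apart from the transient $e^{tL}(h(0)-1)$. The transient decays exponentially because $h(0)-1$ has mean zero.

The entries of the filter are bounded and analytic for $\operatorname{Re}s\ge0$, so it is causal. We may therefore truncate the inputs and take all norms on $[0,t_1]$. Terms written $O(1)$ below do not depend on $t_1$.

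Let $X=[U]+\mathcal N(\nabla U)$. We have $[f]\le2\beta z\|v\|+2\varepsilon X$ and $\mathcal N(F)\le3\varepsilon X$. Lemma 4 gives
$$X\le\Lambda_n\big(2\beta z\|v\|+5\varepsilon X\big)+O(1).$$
Hence $X\le3\Lambda_n\beta z\|v\|+O(1)$, and
$$\max_x\|h_x-1\|\le6\Lambda_n\beta z\|v\|+O(1).\tag{18}$$

Now consider the free energy relative to rest,
$$\mathcal F=\tfrac12Cv^2+k_BT\sum_xN_xp_x\ln h_x\ \ge0 .$$
Substitute $\ln h_x=\beta z_xv+\ln(1+U_x)$ in its time derivative. Detailed balance gives $\sum_x\dot p_x\ln(1+U_x)\le0$ for each species. So $\dot{\mathcal F}\le v\dot Q$, with $Q$ the bracket in (1). That is,
$$\dot{\mathcal F}\le-\bar gv^2-v\sum_{r,x}N_xg_x^rP_x(V-E_r)(h_x-1).$$
If gating currents are neglected, the same inequality holds for $\mathcal F=Cv^2/2$. Integrating and using (18),
$$\|v\|^2\le6\varepsilon\Lambda_n\|v\|^2+O(1)\,(1+\|v\|).$$
Since $6\varepsilon\Lambda_n\le3/10$, the norm $\|v\|$ is bounded independently of $t_1$. By (18), so is every $\|h_x-1\|$. These functions are square integrable on $[0,\infty)$ and have bounded derivatives, so they tend to zero. ∎

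## Summary

In the deterministic theory (1)–(2), three behaviors have three different thresholds. Entropy production begins as soon as two reversal potentials differ [2]. Multiple rest states become possible at $\Delta=2k_BT/z$. Instability of rest becomes possible at $\Delta\sim2\pi k_BT/(z\sqrt n)$, where stable limit cycles already occur. Equivalently, destabilizing the rest state at a small driving force $\theta$ requires asymptotically $4\pi^2/\theta^2$ conformations and an open-state free energy of $8\pi^2k_BT/\theta^2$. Each constant is separately optimal.

The cycles constructed here have small amplitude, and fluctuations from a finite number of channels are not treated. For sustained activity of any amplitude between the reversal potentials, under (4), the threshold in $\theta$ lies between $c/\sqrt{n\ln n}$ and $2\pi/(\sqrt n-4)$ for $n\ge52$. We do not know whether the logarithm can be removed.
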